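# Sharp Thresholds for Dating Multiple Loading Breaks in High-Dimensional Functional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how accurately an unknown number of breaks in the loading space of a functional factor model can be dated. We propose a polynomial-time estimator and bound its error probability in finite samples. A lower bound shows that the exponent is optimal for small breaks, including its constant. With $N$ series, $r$ factors, spacing $\delta$ and squared jump $\kappa^2$ per date, all $m$ breaks can be dated to within $d$ when $(2d+1)\kappa^4/(\kappa^2+2Nr/\delta)$ exceeds $8\log m$ by a fixed factor. No estimator succeeds uniformly when it falls short by a fixed factor. The case $d=0$ is exact recovery. For Gaussian factor curves, exact recovery is governed by a determinant that reflects their smoothness. For one Brownian factor, the threshold becomes $8\log^2m$.

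*Key words and phrases:* Exact recovery, functional factor model, minimax lower bound, structural breaks.

## 1. Introduction

Factor models describe a large panel of curves by a few common curves and a loading matrix. When the loadings change, the model must be fitted regime by regime, so the number and dates of the changes are needed first.

Xu et al. (2025) estimate the loadings at every date and apply wild binary segmentation to the differences between neighbouring estimates. Their Theorem 4, which rests on Fryzlewicz (2014), recovers the number of breaks among $T$ dates. It locates them to within $C\log T/\tilde\mu^2$, where $\tilde\mu$ is the smallest jump in the derived sequence. With $n$ observations per curve, each loading estimate has average squared error $O_p(1/\min(N,n))$.

More is known for vector data. Bai et al. (2020) date one break exactly when its squared size is a positive power of $N$, under conditions on $N/T$. Ma and Su (2018), Baltagi et al. (2021) and Barigozzi et al. (2025) treat several breaks, and Zhang et al. (2026) treat tensor data. Duan et al. (2026) obtain exact dates for a fixed number of nonvanishing changes of the loading space, with spacing proportional to $T$. Gurdogan and Menz (2026) give a sharp pathwise condition for consistency of the quasi-likelihood estimator of one break fraction. To our knowledge, the best accuracy attainable by any estimator has not been identified in this literature.

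We make three contributions. First, we bound the probability of dating all breaks to any prescribed tolerance, allowing many breaks, short regimes, weak nonstationary factors and dependent errors. Second, we prove a lower bound with the same exponent, which gives the threshold in the abstract. Third, we find the exact recovery threshold for Gaussian factor curves. For a vector model with one Gaussian factor and one central break, it reduces to the necessary and sufficient condition $\kappa^2\gg1+\sqrt{N/T}$.

Several ideas come from problems about means. Wang and Shao (2023) obtain a dating error of order $N/(T\kappa^4)$ for one dense mean break, and arXiv:2612.49789 gives sharp exponents for sparse mean breaks. Thresholds with the same algebraic form as ours occur for Gaussian mixtures (Chen and Yang, 2021; Ndaoud, 2022). We learn a projection on separate data as in Wang and Samworth (2018), and select short windows first as in Baranowski et al. (2019) and Pilliat et al. (2023). Estimation through pairwise tests follows Birgé (2006), and optimality of error exponents is the viewpoint of Puhalskii and Spokoiny (1998).

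Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their scope. Proofs are in Section S1.

## 2. Model and Estimation

### 2.1 The model

We observe $X_{it}(s)=\lambda_{it}^\top f_t(s)+u_{it}(s)$ for $i\le N$, $t\le T$ and $s=s_1,\dots,s_n$. In terms of $N\times n$ matrices,

$$X_t=Q_kF_t+U_t,\qquad t\in I_k=(\tau_{k-1},\tau_k],\tag{2.1}$$

where $0=\tau_0<\dots<\tau_{m+1}=T$ and $Q_k^\top Q_k=\mathbb I_r$. The number $r$ is fixed and known. The $r\times n$ matrices $F_t$ are unknown and absorb the strength of the loadings. They are nonrandom until Theorem 4.

Since $F_t$ can absorb a rotation, a break means a change in the column space of $Q_k$. Rotating the bases in turn, we may assume that $H_k=Q_k^\top Q_{k+1}$ is symmetric and positive semidefinite. The eigenvalues of $D_k=\mathbb I-H_k^2$ are the squared sines of the angles between successive spaces.

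For an interval $B$, let $X_B,F_B,U_B$ be the matrices with $t\in B$ placed side by side, and put $G(B)=F_BF_B^\top$. Let $L_k=|I_k|$ and $\delta_k=\min(L_k,L_{k+1})$. Let $B_{kj}$ be $(\tau_k,\tau_k+j]$ for $j>0$ and $(\tau_k+j,\tau_k]$ for $j<0$. Define

$$\Omega_k=N\{G(I_k)^{-1}+G(I_{k+1})^{-1}\},\qquad J_k=D_k(D_k+\Omega_k)^{-1}D_k,\tag{2.2}$$

$$\rho_k(j)=\operatorname{tr}\{J_kG(B_{kj})\}.$$

The matrix $J_k$ measures the part of the jump that can be learned from the two adjacent regimes. It has the form of the matrix shrinkage of Efron and Morris (1972).

### 2.2 Comparison of two loading spaces

A *comparison* uses four disjoint intervals in the order $B_1,B_1',B_2',B_2$. Let $E$ be an orthonormal basis of the sum of the leading $r$-dimensional left singular spaces of $X_{B_1}$ and $X_{B_2}$. It has at most $2r$ columns.

Let $\hat P_i$ project on the leading $r$-dimensional left singular space of $E^\top X_{B_i'}$. Let $\hat s_i$ be the square of the $r$th singular value of that matrix, and set

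$$\varphi_i=C_0\left\{\sqrt{\frac{\log T}{\hat s_i}}+\frac{n_0|B_i'|+\log T}{\hat s_i}\right\},\tag{2.3}$$

with $\varphi_i=\infty$ if the rank is below $r$. The numbers $n_0$ and $q$ used in this section come from Assumption 1.

### 2.3 Determination of the number of breaks

Consider all windows of length $6u$, where $u\ge q$ is a power of two. Cut each into six equal blocks, and run the comparison on blocks 1, 3, 4 and 6. Flag the window if $\|\hat P_1-\hat P_2\|>\varphi_1+\varphi_2$, where $\|\cdot\|$ is the spectral norm.

Repeatedly select a shortest flagged window disjoint from those already selected. Call the selected windows $\mathcal W_1,\dots,\mathcal W_{\hat m}$, in time order.

### 2.4 Estimation of the break dates

Fix a small $\gamma>0$ and an integer tolerance $d\ge0$. The selected windows leave $\hat m+1$ stretches $\mathcal S_k$. For each stretch, take the largest power of two $u\le\gamma|\mathcal S_k|$ and list the cells $(iu,(i+1)u]$ contained in it. Its *core* is the union of these cells without the first three and the last three.

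For window $k$, run the comparison on the core of $\mathcal S_k$, its second last cell, the second cell of $\mathcal S_{k+1}$, and the core of $\mathcal S_{k+1}$. For $s\in\mathcal W_k$, put

$$\mathcal L_k(s)=\sum_{t\in\mathcal W_k,\,t\le s}\|\hat P_1E^\top X_t\|_F^2+\sum_{t\in\mathcal W_k,\,t>s}\|\hat P_2E^\top X_t\|_F^2 .$$

Call $s$ *dominant* if $\mathcal L_k(s)>\mathcal L_k(s')$ for every $s'\in\mathcal W_k$ with $|s'-s|>2d$. Let $\hat\tau_k$ be the midpoint of the smallest and largest dominant dates, rounded down. If any step is undefined, take any date in $\mathcal W_k$.

Two dominant dates differ by at most $2d$, so $\hat\tau_k$ is within $d$ of each of them. The procedure needs $O(T\log T)$ singular value decompositions.

## 3. Theoretical Properties

**Assumption 1.** (i) For some $0\preceq\Sigma_u\preceq\mathbb I_n$ with $\operatorname{tr}\Sigma_u\le n_0$, and all matrices $A_t$,

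$$\mathbb E\exp\sum_t\langle A_t,U_t\rangle\le\exp\Big\{\tfrac12\sum_t\operatorname{tr}(A_t\Sigma_uA_t^\top)\Big\}.$$

(ii) For some $q\ge1$ and all $t$, the joint law of $(U_s)_{s\le t}$ and $(U_s)_{s>t+q}$ is within $T^{-3}$ of the product of its marginals in total variation.

**Assumption 2.** There are $g>0$, $K\ge1$ and an integer $h\ge1$ such that $g|B|\mathbb I\preceq G(B)\preceq Kg|B|\mathbb I$ for every interval $B$ inside a regime with $|B|\ge h$.

**Assumption 3.** For every $k$,

$$\delta_k\ge C_*(h+q+N/g),\qquad \|J_k\|\ge C_*\omega_k^2,\qquad\text{where }\ \omega_k=\sqrt{\frac{\log T}{g\delta_k}}+\frac{n_0}g .$$

Assumption 1 fixes the noise scale. It allows unknown heteroskedasticity and dependence across series, dates and grid points. Any centred Gaussian array with covariance at most the identity satisfies (i) with $n_0=n$. The scale and $n_0$ enter the procedure only through (2.3), so upper bounds of the right order suffice.

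Pervasive factors with white noise have $g\asymp Nn$. The case $h=1$ says that every date carries all the factors, as date-by-date principal components require. Larger $h$ covers vector data.

Define the success event

$$\mathcal A_d=\Big\{\hat m=m,\ \max_k|\hat\tau_k-\tau_k|\le d\Big\}.$$

**Theorem 1.** *Fix $\epsilon\in(0,1)$, $\gamma\le\epsilon/(100K)$, and $C_0$ above a constant depending on $r$. There are $C_*$ and $C$, depending only on $(r,K,\epsilon,\gamma,C_0)$, such that under Assumptions 1–3,*

$$\mathbb P(\mathcal A_d^c)\le\frac CT+C\sum_{k=1}^m\sum_j\exp\Big\{-\frac{1-\epsilon}8\rho_k(j)+CR_k(j)\Big\}.$$

*The inner sum is over $2d+1\le|j|\le\min\{\max(2d+1,h),\delta_k\}$. Here $R_k(j)=0$ for $|j|\ge h$, and otherwise*

$$R_k(j)=\omega_k^2\operatorname{tr}G(B_{kj})+\min\Big\{n_0|j|,\ \frac{n_0^2j^2}{\lambda_{\min}(G(B_{kj}))}\Big\}.\tag{3.1}$$

When $h\le2d+1$, each break contributes only the two terms $\exp\{-(1-\epsilon)\rho_k(\pm(2d+1))/8\}$. The next theorem shows that these exponents cannot be improved, even if $m$ and the factors are known.

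**Theorem 2.** *Fix $\epsilon\in(0,1)$. There are $C_*,c>0$, depending only on $(r,K,\epsilon)$, with the following property. Let $N\ge C_*$. Fix dates $\tau_k$, matrices $D_k$ and factors satisfying Assumption 2, with all $L_k\ge h$. For $k$ in a set $\mathcal K$, choose $j_k\in\{\pm(2d+1)\}$. Suppose that $|j_k|<\delta_k$, $\|D_k\|+\|\Omega_k\|\le1/C_*$, and*

$$G(I_k)=G(I_{k+1})\quad\text{or}\quad\|J_k\|\{\operatorname{tr}G(B_{kj_k})\}^2\le g\delta_k/C_* .$$

*Let $\mathcal P$ consist of the models with these factors, independent $N(0,1)$ errors and $m$ breaks, such that for every $k$ one of the following holds:*

- *break $k$ lies at $\tau_k$ and joins orthogonal spaces;*
- *$k\in\mathcal K$, and break $k$ has matrix $D_k$ and lies at $\tau_k$ or $\tau_k+j_k$.*

*Then every estimator satisfies*

$$\inf_{\mathcal P}\mathbb P(\mathcal A_d)\le\exp\Big[-c\sum_{k\in\mathcal K}\exp\Big\{-\frac{1+\epsilon}8\rho_k(j_k)\Big\}\Big].$$

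The two bounds give a minimax threshold. Fix $r$ and $K$, and let $\mathcal M$ be the class of models satisfying Assumptions 1 and 2 with $h=1$ and $n_0=n\ge r$, having at most $m$ breaks, all $L_k\ge\delta$, and all $g\operatorname{tr}D_k\ge\kappa^2$. Put

$$\varrho=\frac{\kappa^4}{\kappa^2+2Nr/\delta}.\tag{3.2}$$

**Theorem 3.** *Suppose that $m,N\to\infty$, $T\ge2(m+1)\delta$, $\kappa^2=o(g)$, $q+N/g=o(\delta)$ and $\log T/\delta+n^2/g=o(\varrho)$. Fix $\epsilon\in(0,1)$.*

*(i) If $(2d+1)\varrho\ge(8+\epsilon)\log m$, the proposed estimator with a small enough fixed $\gamma$ satisfies $\inf_{\mathcal M}\mathbb P(\mathcal A_d)\to1$.*

*(ii) If $(2d+1)\varrho\le(8-\epsilon)\log m$, every estimator satisfies $\inf_{\mathcal M}\mathbb P(\mathcal A_d)\to0$.*

For $d=0$, the threshold is

$$\kappa^2=4\log m\left\{1+\sqrt{1+\frac{Nr}{\delta\log m}}\right\}.$$

To compare with Xu et al. (2025), take $g\asymp Nn$, $n=O(N)$, $q=1$ and $\delta\ge\log T$. All dates are then recovered exactly for average squared loading changes of order

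$$\frac{\log m}{Nn}+\frac1n\sqrt{\frac{\log m}{N\delta}}.$$

When $\log m=o(N)$, this is of smaller order than the error bound $1/\min(N,n)$ for their loading estimates.

Random factors change the threshold, because a curve next to some break may happen to be small. Let all rows of all $F_t$ be independent $N(0,g\Sigma)$ vectors, independent of the errors, with $\operatorname{tr}\Sigma=1$. Define $\bar J_k$ by (2.2) with each $G(I_k)$ replaced by $gL_k\mathbb I$. Put $\delta=\min_kL_k$ and

$$\Psi(a)=\sum_{k=1}^m\det\Big(\mathbb I+\frac{ag}4\bar J_k\otimes\Sigma\Big)^{-1/2}.$$

**Theorem 4.** *Let Assumption 1 hold with $n_0=n$. Suppose that $T,N\to\infty$, $q+\log T+N/g=o(\delta)$ and $n^2=o(g)$. Suppose also that $n$ is bounded or $\mathbb P\{\min_t\lambda_{\min}(F_tF_t^\top)\ge n^2\}\to1$. Fix $\epsilon\in(0,1)$.*

*(i) If $\Psi(1-\epsilon)\to0$, the proposed estimator with a small enough fixed $\gamma$ satisfies $\mathbb P(\mathcal A_0)\to1$.*

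*(ii) Suppose that $\max_k\|D_k\|\to0$, and that the $L_k$ are equal or $\max_kg\|\bar J_k\|=o(\delta)$. Form $\mathcal P$ with these random factors, $\mathcal K=\{1,\dots,m\}$ and $j_k=1$. For large $T$, every estimator satisfies $\inf_{\mathcal P}\mathbb P(\mathcal A_0)\le\exp\{-c\Psi(1+\epsilon)\}$.*

**Corollary 1.** *Assume the growth conditions of Theorem 4, with $r=1$, $L_k=\delta$ and $gD_k=\kappa^2=o(g)$ for all $k$. Let $\varrho$ be given by (3.2). The following hold in the sense of Theorem 4(i) and (ii).*

*(i) If $\Sigma$ is fixed and has rank $p$, exact recovery is possible if and only if $\varrho/m^{2/p}\to\infty$.*

*(ii) Let the eigenvalues of $\Sigma$ satisfy $\mu_i\le Ci^{-\beta}$, and $\mu_i\sim bi^{-\beta}$ for $1\ll i\ll n$, where $\beta>1$ and $b>0$. If $m\to\infty$, $\log T=o(n)$ and $n^2\log^{\beta-1}T=o(g)$, the sharp threshold is*

$$\varrho=\frac4b\Big\{\frac2\pi\sin\Big(\frac\pi\beta\Big)\log m\Big\}^\beta .$$

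*For Brownian motion on a regular grid, this equals $8\log^2m$.*

Taking $n=m=1$ in (i) gives the condition $\kappa^2\gg1+\sqrt{N/T}$ stated in Section 1.

## 4. Discussion

On $\mathcal A_0$, any estimator fitted on the estimated regimes equals its version with known dates. Above the exact recovery threshold, the re-estimation step of Xu et al. (2025) therefore loses nothing asymptotically from the breaks being unknown.

Our assumptions do not contain all earlier ones. We require sub-Gaussian errors and a known, constant number of factors. Rotations within a fixed loading space are not counted as breaks. They are identified only under further restrictions on the factors, such as those of Xu et al. (2025) or Duan et al. (2026). The upper bound holds at all angles, while its constant is shown to be optimal for small angles. We do not claim that Assumption 3 is necessary, and we have not calibrated $C_0$ numerically.

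## S1 Proofs

Below, $c$ and $C$ denote positive constants that never depend on $C_*$, which is chosen last. We write $\sigma_r$ for the $r$th singular value and $\operatorname{col}$ for column space.

If $D\succeq0$, $\Omega\succ0$ and $J=D(D+\Omega)^{-1}D$, then

$$J\preceq D\preceq J+\Omega,\qquad D^2\preceq\|D+\Omega\|J.\tag{A.1}$$

The bound $D\preceq J+\Omega$ follows from $D-J=\Omega-\Omega(D+\Omega)^{-1}\Omega$. If $J'$ is formed with $\Omega'$ and $a\ge1$, then

$$\Omega'\preceq a\Omega\quad\Longrightarrow\quad J'\succeq J/a.\tag{A.2}$$

Suppose an event involves three successive groups of dates, separated by gaps of at least $q$ dates. By Assumption 1(ii), making the groups independent changes its probability by at most $2T^{-3}$. We call this *decoupling*.

We use Theorem II.13 of Davidson and Szarek (2001). For $a\ge r$, the singular values of an $a\times r$ standard Gaussian matrix lie within $\sqrt a\pm(\sqrt r+x)$ with probability at least $1-2e^{-x^2/2}$. The smallest has mean at least $\sqrt a-\sqrt r$.

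Say that a random vector $\xi$ has *size* $p$ if $\mathbb Ee^{\langle a,\xi\rangle}\le e^{a^\top\Lambda a/2}$ for all $a$, for some $0\preceq\Lambda\preceq\mathbb I$ with $\operatorname{tr}\Lambda\le p$. For a matrix, this refers to the vector of its entries.

**Lemma C.1.** *If $\xi$ has size $p$, then $\mathbb P(\|\xi\|\ge\sqrt p+\sqrt{2x})\le e^{-x}$. If $\Xi$ has $a$ rows and $\Xi^\top v$ has size $p$ for every unit $v$, then with probability at least $1-e^{-x}$,*

$$\|\Xi\|\le(1-\epsilon)^{-1}\big\{\sqrt p+\sqrt{2x+2a\log(3/\epsilon)}\big\}.$$

**Proof of Lemma C.1:** Theorem 2.1 of Hsu et al. (2012) bounds $\|\xi\|^2$ by $\operatorname{tr}\Lambda+2\sqrt{x\operatorname{tr}\Lambda^2}+2\|\Lambda\|x$ outside probability $e^{-x}$. This gives the first claim. For the second, apply it on an $\epsilon$-net of the sphere with at most $(3/\epsilon)^a$ points. ∎

**Lemma C.2.** *Let $X=QF+U$, where $Q^\top Q=\mathbb I_r$, $G=FF^\top\succeq s\mathbb I$, $s>0$ and $\|U\|\le\sqrt s/4$. The leading $r$-dimensional left singular space of $X$ is spanned by $Q+W$, where*

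$$W=UF^\top G^{-1}+UY,\qquad\|Y\|\le2\|U\|/s.$$

*Its projector is within $\|W\|$ of $QQ^\top$.*

**Proof of Lemma C.2:** Let $\hat U,\hat\Lambda,\hat V$ be the leading rank-$r$ part of the singular value decomposition, and put $V_0=F^\top G^{-1/2}$. Then

$$(\mathbb I-V_0V_0^\top)\hat V=(\mathbb I-V_0V_0^\top)U^\top\hat U\hat\Lambda^{-1}$$

has norm at most $4\|U\|/(3\sqrt s)\le1/3$. Hence $\sigma_r(V_0^\top\hat V)\ge\sqrt8/3$. The matrix $Y=(\mathbb I-V_0V_0^\top)\hat V(V_0^\top\hat V)^{-1}G^{-1/2}$ therefore obeys the stated bound, and $FY=0$.

The columns of $F^\top G^{-1}+Y$ span $\operatorname{col}\hat V$, and $X$ maps them to $Q+W$. For the projector $\hat P$, we have $\|\hat P-QQ^\top\|=\|(\mathbb I-\hat P)Q\|\le\|W\|$. ∎

The next lemma is the main step. It shows that the projection $E$ retains the information $J$, even when each loading space is estimated with an error much larger than the jump.

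**Lemma C.3.** *Suppose Assumptions 1 and 2 hold. Write $Q_1,Q_2,H,D$ for $Q_k,Q_{k+1},H_k,D_k$. Let $B_1\subset I_k$ and $B_2\subset I_{k+1}$ be intervals with $u=\min|B_i|\ge h$, and form $\Omega,J$ by (2.2) from $G(B_1),G(B_2)$. Put*

$$\eta=\sqrt{N/(gu)},\qquad\omega=\sqrt{\log T/(gu)}+n_0/g.$$

*Let $\tilde P_i$ project on $\operatorname{col}(E^\top Q_i)$. If $\eta+\omega\le c$, then with probability at least $1-CT^{-3}$, both $\sigma_r(E^\top Q_i)\ge1/2$, and for all $f\in\mathbb R^r$,*

$$\|(\mathbb I-\tilde P_1)E^\top Q_2f\|^2\ge(1-\epsilon)f^\top Jf-C\omega^2\|f\|^2.\tag{A.3}$$

*The same holds with the indices exchanged.*

**Proof of Lemma C.3:** Let $\Pi$ project on $\operatorname{col}(Q_1,Q_2)$. Put $P_1=Q_1Q_1^\top$, $s_i=g|B_i|$, $Z_i=U_{B_i}F_{B_i}^\top G(B_i)^{-1}$, $\zeta=\eta+\sqrt\omega$ and $\nu=\omega+\eta\sqrt\omega$. Assumption 2 gives $\eta^2\mathbb I/K\preceq\Omega\preceq2\eta^2\mathbb I$.

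The matrix $\sqrt N(Z_2-Z_1)\Omega^{-1/2}$ equals $(U_{B_1},U_{B_2})$ times a matrix with orthonormal columns. By Lemma C.1, outside probability $CT^{-3}$,

$$\|U_{B_i}\|\le C\zeta\sqrt{s_i},\qquad\|\Pi U_{B_i}\|\le C\sqrt{\omega s_i},\qquad\|\Pi Z_i\|\le C\omega,$$

$$\|(Z_2-Z_1)w\|\le(1+\epsilon/8)\sqrt{w^\top\Omega w}+C\omega\|w\|\quad\text{for all }w.$$

By Lemma C.2, $\operatorname{col}E$ contains the columns of $Q_i+W_i$, where

$$\|W_i\|\le C\zeta,\qquad\|W_i-Z_i\|\le C(\eta^2+\omega),\qquad\|\Pi W_i\|\le C\nu.$$

In particular, $\sigma_r(E^\top Q_i)\ge1/2$.

Put $M=(\mathbb I+Q_1^\top W_1)^{-1}(H+Q_1^\top W_2)$, so that $\|M-H\|\le C\nu$. The columns of

$$\Xi=(Q_2+W_2)-(Q_1+W_1)M$$

lie in $\operatorname{col}E$ and are orthogonal to $Q_1$. Thus, for every $w$,

$$\|(\mathbb I-\tilde P_1)E^\top Q_2f\|\,\|\Xi w\|\ge\langle Q_2f,\Xi w\rangle.\tag{A.4}$$

Write $\Xi=S+(\mathbb I-P_1)W$, where $S=(\mathbb I-P_1)Q_2$ and

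$$W=W_2-W_1+W_1(\mathbb I-H)+W_1(H-M).$$

Here $S^\top S=D$, $\|\Pi W\|\le C\nu$ and $\|(\mathbb I-H)w\|\le\|Sw\|$. Splitting along $\Pi$ and $\mathbb I-\Pi$ gives

$$\begin{aligned}\|\Xi w\|&\le(\|Sw\|^2+\|Ww\|^2)^{1/2}+C\nu\|w\|\\&\le(1+\epsilon/8+C\zeta)\{w^\top(D+\Omega)w\}^{1/2}+C(\omega+\eta\zeta)\|w\|.\end{aligned}$$

Choose $w=(D+\Omega)^{-1}Df$, and put $x=\sqrt{f^\top Jf}$ and $y=\omega\|f\|$. Then $w^\top(D+\Omega)w=f^\top Dw=x^2$ and $\eta\|w\|\le Cx$. Since $w=f-(D+\Omega)^{-1}\Omega f$, also $\|w\|\le(1+2K)\|f\|$. Hence

$$\|\Xi w\|\le(1+\epsilon/8+C\zeta)x+Cy.$$

By (A.1), $\|Sf\|\le x+\sqrt2\eta\|f\|$ and $\|Sf\|^2\le\|f\|\|Df\|\le2x\|f\|$. Use the first bound for the term $\omega$ in $\nu$, and the second for $\eta\sqrt\omega$. This gives

$$\langle Q_2f,\Xi w\rangle\ge x^2-C\nu\|Sf\|\|w\|\ge x^2-Cxy-Cx\sqrt{xy}.$$

If $y<c'x$ for a small constant $c'$, then (A.4) shows that the norm in (A.3) is at least $(1-\epsilon/2)x$. Otherwise the right side of (A.3) is nonpositive for large $C$. Exchanging the indices is allowed because $H$ is symmetric. ∎

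**Lemma C.4.** *Let $P_1,P_2$ be fixed orthogonal projectors. Let $y=M+e$ consist of $j_2$ blocks of columns, where $M$ is fixed and $e$ has size $p$. A subscript $(j)$ sets the blocks after the $j$th to zero. Put*

$$a_j=\|(\mathbb I-P_1)M_{(j)}\|_F,\qquad b_j=\|(\mathbb I-P_2)M_{(j)}\|_F,\qquad w_j=a_j+b_j.$$

*Suppose $a_j-b_j\ge z>0$ for $j_1\le j\le j_2$, and $w_{j_2}\le\sqrt{2K}w_{j_1}$. Then*

$$\mathbb P\big(\|P_1y_{(j)}\|_F\ge\|P_2y_{(j)}\|_F\text{ for some }j\in[j_1,j_2]\big)\le Ce^{-(1-\epsilon)z^2/8+Cp\|P_1-P_2\|}.$$

**Proof of Lemma C.4:** Put $\Delta=P_2-P_1$ and $\epsilon'=\epsilon/4$. We may assume $p\|\Delta\|\le\epsilon'^3z^2/4$, since otherwise the bound exceeds one.

Suppose first that $\|\Delta\|\ge\epsilon'$, so $\sqrt p\le\epsilon'z/2$. The event implies $a_j-\|e\|_F\le b_j+\|e\|_F$ for some $j$, hence $\|e\|_F\ge z/2$. Lemma C.1 gives the result.

Now let $\|\Delta\|<\epsilon'$. Outside probability $e^{-z^2/8}$,

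$$\|\Delta\|\|e\|_F^2\le\|\Delta\|(2p+z^2/2)\le\epsilon'z^2.$$

Expand $\langle y_{(j)},\Delta y_{(j)}\rangle\le0$, using $\langle M_{(j)},\Delta M_{(j)}\rangle=a_j^2-b_j^2\ge zw_j$ and $w_j\ge z$. We obtain

$$\langle\theta_j,e\rangle\ge x:=(1-\epsilon')z/2,\qquad\theta_j=-\Delta M_{(j)}/w_j.$$

Put $v_j=\|\Delta M_{(j)}\|_F^2\le w_j^2$. Then $\|\theta_j\|_F\le1$, and for $j<j'$,

$$\|\theta_j-\theta_{j'}\|_F\le\big(\sqrt{v_{j'}-v_j}+w_{j'}-w_j\big)/w_{j_1}.$$

Both $v_j$ and $w_j$ are nondecreasing. So for every $i\ge0$, the set $\{\theta_j\}$ contains an $(\epsilon'4^{-i}/5)$-net with at most $C16^i$ points.

Write each $\theta_j$ as a point of net $0$ plus the increments between its successive approximations. At level $i\ge1$ there are at most $C256^i$ increments, each of norm at most $\epsilon'4^{-i}$. Use the threshold $(1-\epsilon')x$ at level $0$ and $\epsilon'2^{-i}x$ at level $i$. For $x\ge1$, the union bound gives

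$$\mathbb P\big(\max_j\langle\theta_j,e\rangle\ge x\big)\le Ce^{-(1-\epsilon')^2x^2/2}+C\sum_{i\ge1}256^ie^{-4^ix^2/2}\le Ce^{-(1-\epsilon)z^2/8}.$$

For $x<1$, the claim is trivial. ∎

**Proof of Theorem 1:** We apply the lemmas with $\epsilon'=\epsilon/10$.

*Step 1: a fixed comparison.* Suppose each $B_i'$ lies in one regime and is separated from $B_i$ by at least $q$ dates. Let $\tilde P_i$ project on the image under $E^\top$ of that regime's loading space. Let $V_i$ be an orthonormal basis of the row space of $F_{B_i'}$.

Decouple and condition on $E$. By Lemma C.1, outside probability $CT^{-3}$,

$$\|E^\top U_{B_i'}\|^2\le C_1(n_0|B_i'|+\log T),\qquad\|E^\top U_{B_i'}V_i\|^2\le C_1\log T,\tag{A.5}$$

where $C_1\ge1$ depends only on $r$. Take $C_0\ge25C_1$. If $\varphi_i<1$, the noise in $E^\top X_{B_i'}$ has norm at most $\sqrt{\hat s_i}/5$. The signal then has $r$th singular value at least $4\sqrt{\hat s_i}/5$, and Lemma C.2 gives $\|\hat P_i-\tilde P_i\|\le\varphi_i$.

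Inside a single regime, $\tilde P_1=\tilde P_2$. Also, no window is flagged if some $\varphi_i\ge1$. There are at most $T^2$ windows, so outside probability $C/T$ every flagged window contains a pair $\{\tau_k,\tau_k+1\}$.

Suppose further that $B_1,B_1'\subset I_k$ and $B_2,B_2'\subset I_{k+1}$, with all four lengths at least $\gamma\delta_k/12$. Assumption 3 and $\|J_k\|\le1$ make Lemma C.3 applicable, with $\omega\le C\omega_k$. Together with (A.5), it gives $\hat s_i\ge g|B_i'|/16$. Therefore

$$\|\hat P_i-\tilde P_i\|\le\varphi_i\le C\omega_k.\tag{A.6}$$

*Step 2: the number of breaks.* Take a power of two $u\in(\gamma\delta_k/12,\gamma\delta_k/6]$ and the window $\mathcal W_k^*=(\tau_k-3u,\tau_k+3u]$. Its comparison has $\Omega\preceq(24K/\gamma)\Omega_k$. By (A.2) and (A.3),

$$\|\tilde P_1-\tilde P_2\|^2\ge c\|J_k\|-C\omega_k^2.$$

By (A.6) and Assumption 3, all the $\mathcal W_k^*$ are flagged outside probability $C/T$.

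Some selected window meets $\mathcal W_k^*$, and the first one to do so is no longer than $\mathcal W_k^*$. It lies within $2\gamma\delta_k$ of $\tau_k$ and contains a break, which must be break $k$ alone. Any further selected window would overlap one of these. Hence

$$\hat m=m,\qquad\{\tau_k,\tau_k+1\}\subset\mathcal W_k,\qquad|\mathcal W_k|\le\gamma\delta_k.\tag{A.7}$$

*Step 3: the random choice of blocks.* On (A.7), $\mathcal S_k$ is $I_k$ with at most $\gamma L_k$ dates removed at each end. Its cell length lies in $(\gamma L_k/4,\gamma L_k]$, so it has at most two possible values. For each value, the first and last cells have at most five positions each. The comparison used for break $k$ therefore belongs to a nonrandom list of at most $2500$ comparisons.

Each core omits between $h$ and $5\gamma L_k$ dates at either end of $I_k$. Thus $G(\text{core})\succeq(1-10K\gamma)G(I_k)$, and (A.2) gives $J\succeq(1-\epsilon')J_k$. Outside probability $C/T$, the conclusions of Lemma C.3 and (A.6) hold for all listed comparisons.

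*Step 4: the dates.* If $|\hat\tau_k-\tau_k|>d$, then $\tau_k$ is not dominant. So $\mathcal L_k(\tau_k+j)\ge\mathcal L_k(\tau_k)$ for some $|j|\ge2d+1$. By symmetry, consider $j>0$. The inequality then reads

$$\|\hat P_1E^\top X_{B_{kj}}\|_F\ge\|\hat P_2E^\top X_{B_{kj}}\|_F.\tag{A.8}$$

Fix a listed comparison. We need only consider $j\le\delta_k$ for which $B_{kj}$ lies between $B_1'$ and $B_2'$, with gaps of at least $q$ dates. Decouple these dates from the four blocks. Condition on the four blocks, on the event that the conclusions of Lemma C.3 and (A.6) hold.

Put $j_0=\max(2d+1,h)$. Cover the relevant $j$ by singletons below $j_0$ and by ranges $[2^ij_0,2^{i+1}j_0]$, truncating the last. For one such set $[j_1,j_2]$, write $G=G(B_{kj_1})$, $\lambda=\lambda_{\min}(G)$ and

$$z_0=\|(\mathbb I-\tilde P_1)E^\top Q_{k+1}F_{B_{kj_1}}\|_F.$$

Lemma C.3 and Step 3 give

$$z_0^2\ge(1-\epsilon')^2\rho_k(j_1)-C\omega_k^2\operatorname{tr}G,\qquad z_0\ge\tfrac12\sqrt\lambda\,\|\tilde P_1-\tilde P_2\|.$$

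We have $G(B_{kj_2})\preceq2KG$. By (A.6), Lemma C.4 applies with $p=4rn_0j_1$ and $z=z_0-C\omega_k\sqrt{\operatorname{tr}G}$ if $z>0$. Its bound with $z$ replaced by $z_+$ holds in any case, and $z_+^2\ge(1-\epsilon')z_0^2-C\omega_k^2\operatorname{tr}G$.

The term $Cp\|\hat P_1-\hat P_2\|$ is at most $Cp$. If $\lambda>0$, it is also at most

$$Cp\big(2z_0/\sqrt\lambda+C\omega_k\big)\le\epsilon'z_0^2/8+Cp^2/\lambda+C\omega_k^2\lambda.$$

Let $R^*$ be the right side of (3.1) at $j_1$. The probability that (A.8) occurs in $[j_1,j_2]$ is therefore at most

$$C\exp\{-(1-5\epsilon')\rho_k(j_1)/8+CR^*\}.$$

For $j_1\ge h$, we have $R^*\le Cgj_1\omega_k^2$ and $\rho_k(j_1)\ge C_*gj_1\omega_k^2$. The remainder is then absorbed by replacing $5\epsilon'$ with $\epsilon$.

Finally, Assumption 2 gives $\rho_k(2^ij_0)\ge\{1+(2^i-1)/K\}\rho_k(j_0)$. If $\rho_k(j_0)\ge1$, the ranges together contribute at most $C\exp\{-(1-\epsilon)\rho_k(j_0)/8\}$. Otherwise that bound is trivial. Sum over singletons, signs, listed comparisons and $k$. The decoupling errors total at most $C/T$. ∎

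The lower bounds rest on the following classification problem.

**Lemma C.5.** *Let $G_1,G_2\succ0$ have condition numbers at most $K$, and let $D\succeq0$. Put $V=G_1^{-1}+G_2^{-1}$, $\Omega=NV$ and $J=D(D+\Omega)^{-1}D$. Suppose $N\ge C_*$ and $\|D\|+\|\Omega\|\le1/C_*$. In any subspace $\mathcal V\subset\mathbb R^N$ of dimension $N-2r$, there is a prior on orthonormal frames $(Q_1,Q_2)$, with $Q_1^\top Q_2=(\mathbb I-D)^{1/2}$, that has the following property.*

*Let $F_1,F_2,F$ be known, with $F_iF_i^\top\preceq G_i$, and let $\vartheta$ be independent and uniform on $\{1,2\}$. Observe $Q_1F_1$, $Q_2F_2$ and $Q_\vartheta F$ in independent standard Gaussian noise. If $G_1=G_2$ or $\|J\|\|V\|\|F\|_F^4\le2/C_*$, every guess of $\vartheta$ is wrong with probability at least*

$$c\exp\{-(1+\epsilon)\operatorname{tr}(JFF^\top)/8-C\|V\|\|F\|_F^2\}.$$

**Proof of Lemma C.5:** Adding observations can only help, so assume $F_iF_i^\top=G_i$. Put $\zeta^2=\|D\|+\|\Omega\|$, $v^2=\|V\|$, $H=(\mathbb I-D)^{1/2}$ and $M_i=V^{-1}G_i^{-1}$. Then

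$$M_1+M_2=\mathbb I,\qquad\|M_i\|\le K,\qquad\sum_iM_iG_iM_i^\top=V^{-1}.$$

*Step 1: the prior.* Take any pair in $\mathcal V$ with $Q_1^\top Q_2=H$. Put $A=Q_2-Q_1$ and $Q_0=Q_1+AM_1=Q_2-AM_2$. Write $A=A_0+A_1$, where $A_0$ is the projection on $\operatorname{col}Q_0$. We have

$$A^\top A=D+(\mathbb I-H)^2\preceq2D,\qquad Q_0^\top A=(2M_1^\top-\mathbb I)(\mathbb I-H).$$

Also $\sigma_r(Q_0)\ge1/2$ and $\|(\mathbb I-H)f\|\le\|Df\|$. Hence

$$\|A_0f\|\le C\|Df\|,\qquad|w^\top(A_1^\top A_1-D)f|\le C\|Dw\|\|Df\|.\tag{A.9}$$

The prior applies a Haar orthogonal transformation of $\mathcal H=\mathcal V\ominus\operatorname{col}Q_0$ to the pair. It fixes $Q_0$, $A_0$ and $A_1^\top A_1$.

*Step 2: reduction.* The first two observations form a Gaussian linear model for $A_1$. A sufficient statistic is $Y=A_1+Z$, where $Z$ has independent $N(0,V)$ rows in coordinates of $\mathcal H$. Let $P_Y$ project on $\operatorname{col}Y$, and reveal $P_YA_1$ as well.

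The posterior density of $A_1$ relative to its prior is proportional to $\exp\operatorname{tr}(V^{-1}Y^\top A_1)$. This depends only on $P_YA_1$. Given the revealed information, $A_2=(\mathbb I-P_Y)A_1$ is therefore distributed as $OS$. Here $S=(A_2^\top A_2)^{1/2}$ is known, and $O$ is a uniform $r$-frame in $\mathcal H\ominus\operatorname{col}Y$, a space of dimension $N-4r$.

Given also $\vartheta$, the third observation splits into two independent parts. Its component in that space is $(-1)^\vartheta OSM_\vartheta F$ plus noise. The rest is Gaussian, with two known possible means at distance

$$z=(\|A_0F\|_F^2+\|P_YA_1F\|_F^2)^{1/2}.$$

The overlap $\int\min(p_1,p_2)$ of two product densities is at least the product of the overlaps. So the conditional error is at least $\Phi(-z/2)$ times the overlap of the first part, where $\Phi$ is the standard normal distribution function.

*Step 3: the distance $z$.* Given $A_1$, let $\Pi$ project on an $r$-dimensional subspace of $\mathcal H$ containing $\operatorname{col}A_1$. With probability at least $1/2$,

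$$\|\Pi Z\|\le Cv,\qquad\|Z\|\le C\sqrt Nv,\qquad\|(\mathbb I-\Pi)Zw\|\ge(\sqrt N-C)\|V^{1/2}w\|\ \text{ for all }w.$$

Work on this event. Put $|w|_*^2=w^\top(D+\Omega)w$, $x^2=f^\top Jf$ and $\chi=\zeta^2+N^{-1/2}$. By (A.1),

$$\|Dw\|\le\zeta|w|_*,\quad\|Df\|\le\zeta x,\quad v\|w\|\le C|w|_*/\sqrt N,\quad\|A_1f\|\le C(x+\sqrt Nv\|f\|).$$

Combining these with (A.9) and $w^\top Df\le|w|_*x$ gives

$$\|Yw\|\ge(\|A_1w\|^2+w^\top\Omega w)^{1/2}-Cv\|w\|\ge(1-C\chi)|w|_*,$$

$$\langle Yw,A_1f\rangle\le w^\top A_1^\top A_1f+Cv\|w\|\|A_1f\|\le|w|_*\{(1+C\chi)x+Cv\|f\|\}.$$

Maximising the ratio over $w$ yields $\|P_YA_1f\|\le(1+C\chi)x+Cv\|f\|$. Also $\|A_0f\|\le C\zeta x$. Summing over the columns of $F$, we get for large $C_*$

$$z^2\le(1+\epsilon/3)\operatorname{tr}(JFF^\top)+Cv^2\|F\|_F^2.\tag{A.10}$$

*Step 4: the overlap.* If $G_1=G_2$, then $M_1=M_2$. Since $O$ and $-O$ have the same law, the overlap is one.

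Otherwise put $B=SM_\vartheta F$. Since $A_2=-(\mathbb I-P_Y)Z$, we have $\|S\|^2\le C\min(\|D\|,Nv^2)$. By (A.1), $\|J\|\ge\|D\|^2/(\|D\|+Nv^2)$. Thus

$$\|B\|_F^4\le CN\|J\|v^2\|F\|_F^4\le CN/C_*.$$

Realise $O$ as the polar factor of a standard Gaussian matrix $\mathcal Z$. Then $\mathbb E(\mathcal Z\mid O)=aO$, with $a\ge\sqrt{N-4r}-\sqrt r\ge\sqrt{N/2}$. Jensen's inequality gives $\mathbb Ee^{\langle\Lambda,O\rangle}\le e^{\|\Lambda\|_F^2/N}$ for every $\Lambda$. With $O'$ an independent copy, the chi-square divergence of the first part from pure noise is

$$\mathbb E\exp\langle OB,O'B\rangle-1\le\exp(\|B\|_F^4/N)-1.$$

For large $C_*$, both laws are within $1/4$ of pure noise in total variation. Their overlap is then at least $1/2$. The lemma follows from (A.10) and $\Phi(-z/2)\ge c\exp\{-(1+\epsilon/3)z^2/8\}$. ∎

**Proof of Theorem 2:** Choose a residue class modulo three whose members in $\mathcal K$ carry at least a third of the sum. Call this set $\mathcal K'$. Fix two mutually orthogonal $r$-frames, and let $\mathcal V$ be the orthogonal complement of their span.

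Independently for each $k\in\mathcal K'$, draw $(Q_k,Q_{k+1})$ from Lemma C.5 with $G_1=G(I_k)$, $G_2=G(I_{k+1})$ and $D=D_k$. Place that break at $\tau_k$ or $\tau_k+j_k$ with equal probability. Give each remaining regime one of the two fixed frames, according to the parity of its index. Every other break then joins orthogonal spaces, so this prior is supported on $\mathcal P$.

The two candidate dates differ by $2d+1$. On $\mathcal A_d$, the estimator therefore identifies every choice. Each choice is the problem in Lemma C.5 with $F=F_{B_{kj_k}}$. There $\|V\|\le2/(g\delta_k)$ and $\|F\|_F^2\le rKg\delta_k$, so its Bayes error $\pi_k$ is at least $c\exp\{-(1+\epsilon)\rho_k(j_k)/8\}$.

These problems have independent priors and independent data, so the posterior factorises. The probability of solving all of them is at most $\prod_{\mathcal K'}(1-\pi_k)\le\exp(-\sum_{\mathcal K'}\pi_k)$. ∎

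**Proof of Theorem 3:** (i) In $\mathcal M$ we have $\Omega_k\preceq a\mathbb I$, where $a=2N/(g\delta)$. The function $x^2/(x+a)$ is increasing and convex for $x\ge0$. Jensen's inequality over the eigenvalues of $D_k$ gives $g\operatorname{tr}J_k\ge\varrho$.

Thus $\rho_k(j)\ge|j|\varrho$, and Assumption 3 holds for large $T$. Theorem 1, applied with a small $\epsilon'$, bounds the failure probability by

$$C/T+Cm\exp\{-(1-\epsilon')(2d+1)\varrho/8\}\to0.$$

(ii) Here $2d+1\le8\log m/\varrho=o(\delta)$. Take $F_tF_t^\top=g\mathbb I$, $D_k=\kappa^2\mathbb I/(gr)$ and $L_k=\delta+2d+1$ for $k\le m$. Theorem 2 applies with $\mathcal K=\{1,\dots,m-1\}$, and $\mathcal P\subset\mathcal M$. Since $\rho_k(j_k)=(1+o(1))(2d+1)\varrho$, the sum in that theorem diverges when it is applied with a small $\epsilon'$. ∎

**Proof of Theorem 4:** Put $\epsilon'=\epsilon/3$. The $k$th term of $\Psi(a)$ equals

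$$p_k(a)=\mathbb E\exp\{-a\operatorname{tr}(\bar J_kF_tF_t^\top)/8\}.$$

For a unit vector $v$, $v^\top G(B)v/g$ is a weighted sum of independent $\chi_1^2$ variables, with weights at most one and total weight $|B|$. Bernstein's inequality and a net give $\|G(B)-g|B|\mathbb I\|\le\epsilon'g|B|$ outside probability $Ce^{-c|B|}$.

(i) With probability tending to one, Assumption 2 therefore holds with $(1-\epsilon')g$ in place of $g$, $K=2$ and $h=\lceil C\log T\rceil$. On this event, $J_k\succeq(1-\epsilon')\bar J_k$.

Jensen's inequality gives $p_k(1-\epsilon)\ge\exp(-g\operatorname{tr}\bar J_k/8)$, so $\min_kg\|\bar J_k\|\to\infty$. Since $\max_kg\omega_k^2\to0$, Assumption 3 holds too. Either condition on $n$ gives $R_k(j)\le\omega_k^2\operatorname{tr}G(B_{kj})+C|j|$ for all $k,j$, with probability tending to one.

Apply Theorem 1 conditionally on the factors, and then take expectations. Since $1+a-b\ge(1+a)(1-b)$ for $a,b\ge0$, one date contributes

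$$\mathbb E\,e^{-(1-\epsilon)\operatorname{tr}(\bar J_kF_tF_t^\top)/8+C\omega_k^2\|F_t\|_F^2}\le p_k(1-\epsilon)\det(\mathbb I-2Cg\omega_k^2\Sigma)^{-r/2}\le2p_k(1-\epsilon).$$

By independence over dates,

$$\mathbb P(\mathcal A_0^c)\le o(1)+C\sum_k\sum_{j\ge1}\{Cp_k(1-\epsilon)\}^j\to0.$$

(ii) Use the prior in the proof of Theorem 2, now with $G_1=(1+\epsilon')gL_k\mathbb I$ and $G_2=(1+\epsilon')gL_{k+1}\mathbb I$. Choose $\mathcal K'$ to carry a third of $\Psi(1+\epsilon)$. This prior does not depend on the factors, which we reveal. The matrix $J$ in Lemma C.5 satisfies $J\preceq(1+\epsilon')\bar J_k$.

The conditions $F_iF_i^\top\preceq G_i$ of that lemma hold with probability at least $1/2$, independently of $F=F_{\tau_k+1}$. Its remaining condition holds when $\|F\|_F^2\le2rg$, and then $\|V\|\|F\|_F^2\le C$. The Bayes error for break $k$ is thus at least

$$c\,\mathbb E\Big[e^{-(1+\epsilon)\operatorname{tr}(\bar J_kFF^\top)/8}\,1\{\|F\|_F^2\le2rg\}\Big]\ge\frac c2\,p_k(1+\epsilon).$$

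The last step is Markov's inequality under the exponentially tilted Gaussian law, whose covariance is no larger than the original one. The problems for $k\in\mathcal K'$ remain independent, and we conclude as in Theorem 2. ∎

**Proof of Corollary 1:** Here $g\bar J_k=\varrho$, so $\Psi(a)=m\prod_i(1+a\varrho\mu_i/4)^{-1/2}$. In (i), this is of order $m(1+\varrho)^{-p/2}$, and the claim follows.

In (ii), dominated convergence gives, for $x\to\infty$ with $x^{1/\beta}=o(n)$,

$$\sum_i\log(1+x\mu_i)\sim(bx)^{1/\beta}\int_0^\infty\log(1+y^{-\beta})\,dy=\frac{\pi(bx)^{1/\beta}}{\sin(\pi/\beta)}.$$

Equating this to $2\log m$ at $x=\varrho/4$ gives the stated value. By monotonicity, for small $\epsilon$, $\Psi(1-\epsilon)\to0$ when $\varrho$ is a fixed factor above it, and $\Psi(1+\epsilon)\to\infty$ when $\varrho$ is a fixed factor below it.

It remains to check the eigenvalue condition of Theorem 4. Take $p=\lceil C\log T\rceil$. Then $F_tF_t^\top\succeq g\mu_p\mathcal Z^\top\mathcal Z$ for a $p\times r$ standard Gaussian matrix $\mathcal Z$. Outside probability $T^{-2}$, its smallest eigenvalue is at least $g\mu_pp/4$, which exceeds $n^2$ for large $T$.

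Finally, the matrix $(\min(l,l'))_{l,l'\le n}$ has trace $n(n+1)/2$ and eigenvalues $[4\sin^2\{(2i-1)\pi/(4n+2)\}]^{-1}$. Brownian motion therefore has $\beta=2$ and $b=2/\pi^2$. ∎
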